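\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\title{Equilibria without Information Gain:\\ Near-Optimal Sample Complexity\\ for Combinatorial Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization (BO) over $n$ categorical variables with $d$ values each may need exponentially many evaluations to find a global optimum. A more modest goal is an \emph{$\epsilon$-approximate equilibrium}, a configuration that no change of one variable improves by more than $\epsilon$. Bal, Sessa, Mutn\'y and Krause showed that their algorithm \textsc{GameOpt} finds one with $\tO(n\gamma_T/\epsilon^2)$ noisy evaluations, but the information gain $\gamma_T$ makes this bound exponential in $n$ for common kernels. Noisy best-response dynamics has a polynomial guarantee, at the slower rate $\epsilon^{-3}$. We show that neither cost is necessary. For \emph{every} Gaussian process prior with variances at most one and noise variance $\sigma^2$, our algorithm \textsc{ProbeOpt} finds an $\epsilon$-approximate equilibrium with $\tO((1+\sigma^2)\,n^2d/\epsilon^2)$ evaluations. For small $\epsilon$ we also construct a prior on which every algorithm needs $\widetilde\Omega(\sigma^2n^2d/\epsilon^2)$ evaluations, so the exponents of $n$, $d$ and $\epsilon$ are all optimal. The result concerns evaluations only: \textsc{ProbeOpt} is not computationally efficient.
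\end{abstract}

\section{Introduction}
\label{sec:intro}

In design problems such as protein engineering, a candidate is a string of $n$ symbols from an alphabet of size $d$, and its quality can only be measured by a noisy experiment. Bayesian optimization (BO) places a Gaussian process (GP) prior on the unknown objective and uses it to choose the experiments \citep{srinivas}. For a general prior, locating the best of the $d^n$ candidates is out of reach.

\citet{bal} proposed to treat the variables as players who share the objective as their payoff, and to look for a pure Nash equilibrium. Their main theorem says that \textsc{GameOpt} reaches an $\epsilon$-approximate equilibrium once $T\gtrsim\beta_T\gamma_T/\epsilon^2$, where $\beta_T=\tO(n)$ and $\gamma_T$ is the maximum information gain. This is the same bound as for global optimization. It does not reflect that an equilibrium can be checked by looking at about $nd$ points.

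Best-response dynamics does exploit this, as in \citet{song}. It pays about $nd/\epsilon^2$ evaluations per move, and its analysis allows a number of moves proportional to $1/\epsilon$. The available guarantees therefore offer either the rate $\epsilon^{-2}$ with an information gain, or a polynomial dependence on $n$ with the rate $\epsilon^{-3}$. We show that, under a Gaussian prior, the rate $\epsilon^{-2}$ and the polynomial dependence can be had together.

\paragraph{Contributions}
\begin{itemize}
\item We give an algorithm that finds an $\epsilon$-approximate equilibrium with $\tO((1+\sigma^2)n^2d/\epsilon^2)$ evaluations for \textbf{every} prior mean and \textbf{every} normalized kernel (Theorem~\ref{thm:upper}). In effect, $\gamma_T$ in the bound of \citet{bal} is replaced by the number of unilateral deviations.
\item We prove a \textbf{lower bound} $\widetilde\Omega(\sigma^2n^2d/\epsilon^2)$ for all algorithms when $\epsilon$ is below roughly $n^{-1/2}$ (Theorem~\ref{thm:lower}). At constant noise, this determines the worst case over GP priors up to logarithms.
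\item Our main tool is an \textbf{emulation lemma} (Lemma~\ref{lem:emulate}). It carries out any adaptive plan of $L$ idealized linear measurements by noisy evaluations, with a small loss in value, and leaves a belief that is again the outcome of only $L$ linear measurements. The last property lets us apply it repeatedly.
\end{itemize}

\section{Problem Statement and Background}
\label{sec:problem}

\paragraph{Problem statement}
Let $\X=\{0,\dots,d-1\}^n$ with $d\ge2$. For $x\in\X$, let $\B(x)$ contain $x$ and all configurations that differ from it in one coordinate. We write
\[
D=n(d-1)+1=|\B(x)|,\qquad H=\log|\X|=n\log d .
\]
An algorithm chooses points adaptively, possibly at random. An evaluation at $x$ returns $f(x)$ plus independent $\Nor(0,\sigma^2)$ noise, with $\sigma>0$. The goal is to output a point with small
\[
\gap(x)=\max_{y\in\B(x)}f(y)-f(x)\ \ge 0 .
\]
Logarithms are natural, and $\tO,\widetilde\Omega$ hide polylogarithmic factors in $n,d,1/\epsilon,1/\delta$.

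\paragraph{Gaussian Processes (GPs)}
We assume $f\sim\mathcal{GP}(\mu_0,k)$ with the usual normalization $k(x,x)\le1$, and that $\mu_0$, $k$ and $\sigma$ are known. This is the Bayesian setting of \citet{srinivas}, on which the theorem of \citet{bal} rests. Probabilities are over $f$, the noise and the algorithm's coins.

A \emph{belief} is a pair $S=(\mu,K)$, where $\mu\in\R^\X$ and $K\succeq0$ has diagonal entries at most one. We write $\Nor(S)$ for the corresponding Gaussian law. The prior is a belief, and so is the posterior after any adaptively chosen evaluations.

\paragraph{Bayesian Optimization (BO)}
\textsc{GameOpt} repeatedly evaluates an equilibrium of the upper confidence bound. By Theorem~4.2 of \citet{bal}, after $T$ evaluations its output has gap $\mathcal{O}(\sqrt{\beta_T\gamma_T/T})$ with probability $1-\delta$. Here
\[
\beta_T=2n\log\frac{dT^2\pi^2}{6\delta},\qquad
\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j}\big),
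\]
and the hidden constant depends on $\sigma$.

\section{\textsc{ProbeOpt} algorithm}
\label{sec:algorithm}

\textsc{ProbeOpt} first moves to a belief from which little further improvement is possible, and only then runs best responses. To measure how much improvement is possible, we compare with a learner who has access to arbitrary Gaussian linear measurements.

\begin{definition}[Probes and lookahead values]
A \emph{probe} at the belief $(\mu,K)$ is a vector $w\in\R^\X$ with $ww^\top\preceq K$. It has an outcome $z\sim\Nor(0,1)$ and leads to the belief $(\mu+zw,\,K-ww^\top)$. The \emph{lookahead values} are
\begin{equation}\label{eq:V}
V_0(\mu,K)=\max_x\mu(x),\qquad
V_{L+1}(\mu,K)=\max_{ww^\top\preceq K}\E_z\,V_L(\mu+zw,\,K-ww^\top).
\end{equation}
\end{definition}

Conditioning on the average of $m$ evaluations at $y$ is a single probe, namely $w=K(\cdot,y)/\sqrt{K(y,y)+\sigma^2/m}$. Inspecting a whole neighborhood thus takes $D$ probes, whatever the precision.

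Given $\epsilon\in(0,1]$, put $\alpha=\epsilon/8$ and
\begin{equation}\label{eq:params}
\begin{gathered}
\Delta_j=4^j\min\{\alpha H,\sqrt{2H}\},\qquad c_j=\frac{2^{-j}\alpha}{3D},\qquad J=\min\{j\ge0:\Delta_j\ge\sqrt{2H}\},\\
\Gamma=\frac{192D}{\alpha^2},\qquad M_0=2\Gamma\big(\sigma^2+\log(2\Gamma)\big),\qquad
R=\Big\lceil\frac{3\Delta_0}{\alpha}\Big\rceil,\qquad m=\Big\lceil\frac{18\sigma^2\log D}{\alpha^2}\Big\rceil .
\end{gathered}
\end{equation}
Algorithm~\ref{alg:main} describes one trial. The expectation in line~4 is over the law of $S_j$ when $f\sim\Nor(S)$. Each $L_j$ is therefore a deterministic function of the input, and computing it requires no evaluations. Ties are always broken by a fixed rule. The full algorithm repeats trials until an output passes a direct test; see Appendix~\ref{app:boost}.

\begin{algorithm}[t]
\caption{\textsc{ProbeOpt} (one trial)}
\label{alg:main}
\begin{algorithmic}[1]
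\STATE \textbf{Input:} belief $S$, accuracy $\epsilon$, parameters \eqref{eq:params}.
\STATE $S_J\gets S$.
\FOR{stage $j=J,J-1,\dots,1$}
\STATE $L_j\gets\arg\max_{L\ge0}\ \big(\E V_L(S_j)-c_{j-1}L\big)$.
\STATE $S_{j-1}\gets\textsc{Emulate}(S_j,L_j,2^{-j}M_0)$.
\ENDFOR
\STATE $(\mu,K)\gets S_0$.
\FOR{round $i=1,\dots,R$}
\STATE $x_i\gets\arg\max_x\mu(x)$.
\STATE Evaluate each $y\in\B(x_i)$ $m$ times, and condition $(\mu,K)$ on the averages.
\ENDFOR
\STATE \textbf{return} $x_i$ for a uniformly random $i\in\{1,\dots,R\}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Why the rate improves}
The stages maintain the invariant
\begin{equation}\label{eq:inv}
\E V_L(S_j)\le \E V_0(S_j)+\Delta_j+c_jL\qquad\text{for all }L\ge0 .
\end{equation}
Each stage follows the best plan when a probe has price $c_{j-1}$. Afterwards no further plan can be profitable by more than the emulation error, and this error becomes the new slack $\Delta_{j-1}$. Early stages have long plans but tolerate large errors, so they are cheap. At the end the slack is at most $\alpha H$. Then $\mathcal{O}(H)$ rounds of best responses suffice, however small $\epsilon$ is.

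\subsection{The emulation subroutine}
\label{sec:emulate}

Fix a belief $S=(\mu,K)$, a length $L$ and an intensity $M>0$.

\paragraph{The plan}
Maximizers in \eqref{eq:V} give probes $w_t=w_t(z_1,\dots,z_{t-1})$ with $\sum_{t\le L}w_tw_t^\top\preceq K$. The plan's final choice is $\hat x=\arg\max_x\big(\mu(x)+\sum_tz_tw_t(x)\big)$. For independent standard normal outcomes,
\begin{equation}\label{eq:plan}
V_L(S)=\E\Big[\mu(\hat x)+\sum_{t\le L}z_tw_t(\hat x)\Big].
\end{equation}
Under the same law, let $p_t(x)=\Prob(\hat x=x\mid z_1,\dots,z_{t-1})$. This is a known function of $z_1,\dots,z_{t-1}$.

\paragraph{Where to evaluate}
We evaluate where the plan is likely to end, and reuse evaluations as $p_t$ changes. Draw a unit-rate Poisson process $\Pi$ on $\X\times[0,M]$, with points $\pi=(x_\pi,u_\pi)$. The point $\pi$ triggers one evaluation at $x_\pi$, at the first step $t$ for which $u_\pi\le Mp_t(x_\pi)$.

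\paragraph{How to answer a probe}
Given $\Pi$, collect the remaining randomness in a standard Gaussian vector $\omega\in\R^\X\oplus\R^\Pi\oplus\R^L$, enlarging the probability space if $K$ is singular. Let $\varphi_x$ be column $x$ of $K^{1/2}$, placed in the first summand. Let $(\xi_\pi)_{\pi\in\Pi}$ and $(g_t)_{t\le L}$ be the standard bases of the other two. Then:
\begin{itemize}
\item $f(x)=\mu(x)+\ip{\varphi_x}{\omega}$;
\item the evaluation triggered by $\pi$ reveals $\ip{\varphi_{x_\pi}+\sigma\xi_\pi}{\omega}$;
\item the numbers $\ip{g_t}{\omega}$ are coins drawn by the algorithm.
\end{itemize}
Algorithm~\ref{alg:emulate} represents each probe by a direction $a_t$. It keeps the part of $a_t$ that the data determine and replaces the rest by a coin. It then perturbs the features $\varphi_x$ to $\psi^t_x$, so that the answer is exactly right for the perturbed objective. The returned belief is conditioned on the $L$ answers alone. Discarding the rest of the data is what preserves \eqref{eq:inv}.

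\begin{algorithm}[t]
\caption{\textsc{Emulate}$(S,L,M)$}
\label{alg:emulate}
\begin{algorithmic}[1]
\STATE Draw $\Pi$. Set $\psi^0_x\gets\varphi_x$ for all $x$.
\FOR{step $t=1,\dots,L$}
\STATE Compute $w_t$ and $p_t$ from $z_1,\dots,z_{t-1}$.
\STATE $\Pi_t\gets\{\pi\in\Pi:u_\pi\le M\max_{s\le t}p_s(x_\pi)\}$. Evaluate $x_\pi$ for each new $\pi\in\Pi_t$.
\STATE $\mathcal{D}_t\gets\operatorname{span}\big(\{\varphi_{x_\pi}+\sigma\xi_\pi:\pi\in\Pi_t\}\cup\{g_1,\dots,g_{t-1}\}\big)$.
\STATE $a_t\gets$ the shortest vector orthogonal to $e_1,\dots,e_{t-1}$ with $\ip{\psi^{t-1}_x}{a_t}=w_t(x)$ for all $x$.
\STATE Write $a_t=\hat a_t+r_t$ with $\hat a_t\in\mathcal{D}_t$ and $r_t\perp\mathcal{D}_t$. Set $\rho_t\gets\sqrt{1-\|\hat a_t\|^2}$.
\STATE $e_t\gets\hat a_t+\rho_tg_t$ and $z_t\gets\ip{e_t}{\omega}$. \hfill (computable from the data and coins)
\STATE $b_t(x)\gets\ip{\varphi_x}{r_t}/\rho_t$ (zero if $\rho_t=0$) and $\psi^t_x\gets\psi^{t-1}_x+b_t(x)g_t$ for all $x$.
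\STATE $\hat w_t(x)\gets\ip{\varphi_x}{e_t}$ for all $x$.
\ENDFOR
\STATE \textbf{return} $S'=\big(\mu+\sum_tz_t\hat w_t,\ K-\sum_t\hat w_t\hat w_t^\top\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{Related work}

The closest work is \citet{bal}, whose model and solution concept we adopt. \citet{han} use GPs to learn equilibria of general black-box games, also with bounds based on the information gain.

Without a prior, the coordinate ascent of \citet{song} finds an $\epsilon$-equilibrium of a potential game with potential range $\Phi$ from $\tO(\Phi nd/\epsilon^3)$ samples. \citet{benade} analyze local search with bandit feedback through approximate regret. On continuous domains, \citet{wu} and \citet{vonrohr} bound the cost of reaching a stationary point by local BO. These two analyses use smooth stationary kernels, whereas we assume no relation between the kernel and the neighborhoods.

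Several of our ingredients have antecedents. The values $V_L$ are multi-step versions of the knowledge gradient \citep{frazier}, over a larger set of measurements. Evaluating at draws of the eventual choice, and controlling the cost by its entropy, is in the spirit of \citet{russovanroy}. Inequality~\eqref{eq:selection} is a variant of the selection-bias bound of \citet{russozou}. Serving many distributions with one random point set comes from correlated sampling \citep{holenstein,li}. Lemma~\ref{lem:matrix} combines a result of \citet{tropp} with the dimension-free device of \citet{hsu}. A simulation that preserves the law of the transcript while perturbing a Gaussian input appears in \citet[Theorem~10]{perceptron}, for matrix--vector queries.

Our lower bound hides a path in a landscape that slopes toward its entrance, following \citet{aldous}. It reduces to searching a branching random walk, a problem studied with exact queries by \citet{pemantle} and \citet{addario}.

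\section{Sample-Complexity Guarantees}
\label{sec:guarantees}

\begin{definition}[$\epsilon$-approximate Nash equilibrium]
A configuration $x$ is an $\epsilon$-approximate equilibrium of $f$ if $\gap(x)\le\epsilon$.
\end{definition}

Our main theorem holds uniformly over priors.

\begin{theorem}[Sample complexity of \textsc{ProbeOpt}]\label{thm:upper}
Let $f\sim\mathcal{GP}(\mu_0,k)$ with any mean $\mu_0$ and any kernel satisfying $k(x,x)\le1$. Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $H_\epsilon=\min\{H,\sqrt H/\epsilon\}$. With probability at least $1-\delta$, \textsc{ProbeOpt} returns an $\epsilon$-approximate equilibrium of $f$. It always uses at most
\begin{equation}\label{eq:upper}
C\,\frac{D}{\epsilon^2}\,\log\frac2\delta\left[H_\epsilon\Big(\sigma^2\log D+\log\frac D\epsilon\Big)+\sigma^2\log\frac2\delta\right]
=\tO\left(\frac{(1+\sigma^2)\,n^2d}{\epsilon^2}\right)
\end{equation}
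evaluations, where $C$ is an absolute constant.
\end{theorem}

At constant noise, $T$ evaluations thus give gap $\tO(n\sqrt{d/T})$, compared with $\tO(\sqrt{n\gamma_T/T})$ in \citet{bal}. The improvement can be exponential. Take the squared exponential kernel on one-hot encodings, $k(x,y)=\rho^{\mathrm{dist}(x,y)}$, where $\mathrm{dist}$ is the Hamming distance and $\rho\in(0,1)$ is fixed. There are $e^{\Omega(n)}$ points at pairwise distance at least $n/4$. Any $T\le\rho^{-n/4}/2$ of them have Gram matrix at least $I/2$, so $\gamma_T\ge\frac T2\log(1+\frac1{2\sigma^2})$. The earlier guarantee therefore does not decay until $T$ is exponential in $n$. For kernels with $\gamma_T\ll nd$ the earlier bound is the smaller one, and since the prior is known one can choose between the two algorithms in advance.

Best responses alone, started at the maximizer of $\mu_0$, give $\tO(n^{3/2}d/\epsilon^3)$ at constant noise. This is the branch $H_\epsilon=\sqrt H/\epsilon$ of \eqref{eq:upper}. For $\epsilon<n^{-1/2}$, Theorem~\ref{thm:upper} saves a factor $1/(\epsilon\sqrt n)$ up to logarithms. The next theorem shows that no further polynomial saving is possible.

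\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $\lambda=\log(nd)$, and suppose that $n\ge C\lambda$ and $0<\epsilon\le1/(C\lambda\sqrt n)$. Then there is a GP prior on $\X$ with $k(x,x)\le1$ such that, for every $\sigma>0$, every algorithm making at most
\[
c\,\frac{\sigma^2n^2d}{\epsilon^2\lambda^8}
\]
evaluations returns an $\epsilon$-approximate equilibrium with probability at most $1/10$.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Implications for Protein Design}

In protein design the players are $n$ sites and $d=20$. Theorem~\ref{thm:upper} gives $\tO(n^2/\epsilon^2)$ assays at constant noise, for any correctly specified GP model. This includes kernels built on language-model embeddings, whose information gain is hard to bound.

The proof uses only that $x\in\B(x)$ and $|\B(x)|\le D$ for some $D\ge2$. The explicit bound in \eqref{eq:upper} therefore holds for any neighborhoods on any finite set with at least two points, with $H=\log|\X|$. This covers unequal alphabets and grouped sites. It also covers stability against simultaneous mutation of $q$ sites, for fixed $q$, with $\tO(n(nd)^q/\epsilon^2)$ evaluations.

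\subsection{Further discussion and limitations}

\paragraph{Computation.}
\textsc{ProbeOpt} solves the dynamic program \eqref{eq:V} over beliefs of dimension $d^n$. It establishes how many evaluations are needed and is not meant to be run as stated. We make no new claim about \textsc{GameOpt} itself.

\paragraph{The prior.}
Emulation relies on $f$ being Gaussian. Our theorem does not cover a fixed function of bounded RKHS norm.

\paragraph{Range of optimality.}
The two bounds match when $\sigma$ is bounded below and $n,d,\epsilon$ are as in Theorem~\ref{thm:lower}. The hard prior depends on $\epsilon$ and has a nonzero mean. Particular kernels can be easier.

\section{Conclusions}

Under any normalized GP prior and constant noise, an $\epsilon$-approximate equilibrium can be found with $\tO(n^2d/\epsilon^2)$ evaluations, and for small $\epsilon$ some priors require this many. It remains open whether a computationally efficient method attains this rate, and what the optimal rate is for vanishing noise or for $\epsilon\gg n^{-1/2}$.

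\begin{thebibliography}{99}\small

\bibitem[Addario-Berry and Maillard(2020)]{addario}
L.~Addario-Berry and P.~Maillard. The algorithmic hardness threshold for continuous random energy models. \emph{Mathematical Statistics and Learning}, 2020. arXiv:1810.05129.

\bibitem[Aldous(1983)]{aldous}
D.~Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Annals of Probability}, 1983.

\bibitem[arXiv:2612.24697(2026)]{perceptron}
Query complexity and noise sensitivity share a threshold in the binary perceptron. arXiv:2612.24697, 2026.

\bibitem[Bal et~al.(2025)]{bal}
M.~I. Bal, P.~G. Sessa, M.~Mutn\'y, and A.~Krause. Optimistic games for combinatorial Bayesian optimization with application to protein design. \emph{ICLR}, 2025. arXiv:2409.18582.

\bibitem[Benad\`e et~al.(2026)]{benade}
G.~Benad\`e, R.~Das, and T.~Lavastida. Offline local search for online stochastic bandits. arXiv:2604.09423, 2026.

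\bibitem[Frazier et~al.(2009)]{frazier}
P.~Frazier, W.~Powell, and S.~Dayanik. The knowledge-gradient policy for correlated normal beliefs. \emph{INFORMS Journal on Computing}, 2009.

\bibitem[Han et~al.(2024)]{han}
M.~Han, F.~Zhang, and Y.~Chen. No-regret learning of Nash equilibrium for black-box games via Gaussian processes. arXiv:2405.08318, 2024.

\bibitem[Holenstein(2007)]{holenstein}
T.~Holenstein. Parallel repetition: simplifications and the no-signaling case. \emph{STOC}, 2007.

\bibitem[Hsu et~al.(2012)]{hsu}
D.~Hsu, S.~Kakade, and T.~Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. \emph{Electronic Communications in Probability}, 2012.

\bibitem[Li and El~Gamal(2018)]{li}
C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 2018.

\bibitem[Pemantle(2009)]{pemantle}
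R.~Pemantle. Search cost for a nearly optimal path in a binary tree. \emph{Annals of Applied Probability}, 2009.

\bibitem[Russo and Van~Roy(2016)]{russovanroy}
D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.

\bibitem[Russo and Zou(2016)]{russozou}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.

\bibitem[Song et~al.(2022)]{song}
Z.~Song, S.~Mei, and Y.~Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? \emph{ICLR}, 2022. arXiv:2110.04184.

\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.

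\bibitem[von Rohr et~al.(2026)]{vonrohr}
A.~von Rohr, C.~Vernade, and C.~Fiedler. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.

\bibitem[Wu et~al.(2023)]{wu}
K.~Wu, K.~Kim, R.~Garnett, and J.~R. Gardner. The behavior and convergence of local Bayesian optimization. \emph{NeurIPS}, 2023. arXiv:2305.15572.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We use two standard Gaussian facts.
\begin{itemize}
\item[(G1)] The maximum of $q$ centered Gaussian variables with variances at most $s^2$ has expectation at most $s\sqrt{2\log q}$.
\item[(G2)] Let $\omega$ be a standard Gaussian vector and $z_t=\ip{e_t}{\omega}$. Suppose each $e_t$ is a unit vector, orthogonal to $e_1,\dots,e_{t-1}$, and a Borel function of $z_1,\dots,z_{t-1}$. Then the $z_t$ are independent standard normals, and given $z_1,\dots,z_t$ the vector $\omega$ has law $\Nor(\sum_{s\le t}z_se_s,\ I-\sum_{s\le t}e_se_s^\top)$.
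\end{itemize}
Fact (G2) follows by induction on $t$, because $e_t$ is fixed given the past.

\subsection{Two preliminary lemmas}

Say that a random belief $S'$ is \emph{reached from $S$ by $L$ probes} if it results from $L$ successive probes, and there is a filtration $(\mathcal{G}_t)$ as follows. The belief $S$ is $\mathcal{G}_0$-measurable. The $t$-th probe is $\mathcal{G}_{t-1}$-measurable. Its outcome is $\mathcal{G}_t$-measurable, standard normal, and independent of $\mathcal{G}_{t-1}$. Shorter sequences can be padded with zero probes.

\begin{lemma}\label{lem:V}
Each $V_L$ is continuous, the maximum in \eqref{eq:V} has a Borel maximizer, and $V_0\le V_L\le V_0+\sqrt{2H}$. If $S'$ is reached from $S$ by $L$ probes, then $\E V_{L'}(S')\le\E V_{L+L'}(S)$ for all $L'\ge0$.
\end{lemma}

\begin{proof}
Zero probes give $V_L\ge V_0$. The function $U(S)=\E_{f\sim\Nor(S)}\max_xf(x)$ satisfies $V_0\le U$, and a probe leaves it unchanged in expectation. By induction $V_L\le U$, and $U\le V_0+\sqrt{2H}$ by (G1).

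The probes at $(\mu,K)$ are the vectors $K^{1/2}v$ with $\|v\|\le1$. Continuity follows by induction from dominated convergence and compactness of the ball. The lexicographically smallest maximizing $v$ is a Borel function of the belief. The last claim is \eqref{eq:V} applied $L$ times.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $p$ be a probability vector on $\X$, let $\|\varphi_x\|\le1$, and let $\nu_x\sim\mathrm{Poisson}(Mp(x))$ be independent. Put
\[
Y=\sum_x\big(\tfrac12Mp(x)-\nu_x\big)\varphi_x\varphi_x^\top,\qquad\Lambda=\max\{\lambda_{\max}(Y),0\}.
\]
Then $\E\Lambda\le\log(M+2)$.
\end{lemma}

\begin{proof}
Independent random symmetric matrices $Y_x$ satisfy $\E\tr\exp(\sum_xY_x)\le\tr\exp(\sum_x\log\E e^{Y_x})$ \citep[Lemma~3.4]{tropp}. Apply this to the summands of $Y$. With $A_x=\varphi_x\varphi_x^\top$,
\[
\log\E e^{Y_x}=Mp(x)\big(\tfrac12A_x+e^{-A_x}-I\big)\preceq0,
\]
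since $e^{-a}\le1-a/2$ on $[0,1]$. Hence $\E\tr(e^Y-I)\le0$. Also $-\E\tr Y\le M/2$.

The function $F(u)=e^u-1-u$ is nonnegative, vanishes at zero, and is at least $e^u/2-1$. Therefore
\[
\tfrac12\E e^\Lambda-1\le\E F(\Lambda)\le\E\tr F(Y)\le M/2,
\]
and Jensen's inequality finishes the proof.
\end{proof}

\subsection{The emulation lemma}

\begin{lemma}[Emulation]\label{lem:emulate}
Let $f\sim\Nor(S)$ for a fixed belief $S$. Algorithm~\ref{alg:emulate} is well defined, and its output $S'$ satisfies:
\begin{itemize}
\item[(a)] $S'$ is reached from $S$ by $L$ probes, and the law of $f$ given $S'$ is $\Nor(S')$;
\item[(b)] the expected number of evaluations is at most $M(1+H)$;
\item[(c)] $\E V_0(S')\ge V_L(S)-2\sqrt{HL\,(\sigma^2+\log(M+2))/M}$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $L=0$ is trivial, so let $L\ge1$.

\emph{The construction.} We show by induction that after step $t$:
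\begin{equation}\label{eq:geom}
\begin{gathered}
e_1,\dots,e_t\text{ are orthonormal and lie in }\mathcal{D}_t+\R g_t,\\
\ip{\psi^t_x}{e_s}=w_s(x)\quad\text{for all }x\text{ and all }s\le t.
\end{gathered}
\end{equation}
There is nothing to show for $t=0$. Assume the claim for $t-1$. The vectors $\chi_x=\psi^{t-1}_x-\sum_{s<t}w_s(x)e_s$ are orthogonal to $e_1,\dots,e_{t-1}$. Their Gram matrix is
\[
G=K+\sum_{s<t}b_sb_s^\top-\sum_{s<t}w_sw_s^\top\succeq w_tw_t^\top .
\]
So $w_t$ lies in the range of $G$ and $w_t^\top G^+w_t\le1$, where $G^+$ is the pseudoinverse. The vector $\sum_x(G^+w_t)(x)\chi_x$ then meets the constraints of line~6 and has norm at most one. Thus $a_t$ exists, $\|a_t\|\le1$, and $\|r_t\|\le\rho_t$.

Since $g_t\perp\mathcal{D}_t$, we have $\|e_t\|=1$. For $s<t$ we have $e_s\in\mathcal{D}_t$, which gives $\ip{e_t}{e_s}=\ip{a_t}{e_s}=0$ and $\ip{\psi^t_x}{e_s}=\ip{\psi^{t-1}_x}{e_s}=w_s(x)$. Finally, $r_t$ is orthogonal to $g_1,\dots,g_{t-1}$, so
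\[
\ip{\psi^t_x}{e_t}=\ip{\psi^{t-1}_x}{a_t-r_t}+\rho_tb_t(x)
=w_t(x)-\ip{\varphi_x}{r_t}+\ip{\varphi_x}{r_t}=w_t(x).
\]
This proves \eqref{eq:geom}. The algorithm knows the inner product of $\omega$ with every vector of $\mathcal{D}_t+\R g_t$, so it can compute $z_t$.

\emph{Proof of (a).} Let $\mathcal{G}_t$ be generated by $\Pi,z_1,\dots,z_t$. The objects $\mathcal{D}_t$, $e_t$, $b_t$ and $\hat w_t$ depend on the observed values only through $z_1,\dots,z_{t-1}$, so they are $\mathcal{G}_{t-1}$-measurable. Apply (G2) conditionally on $\Pi$. It shows that
\begin{equation}\label{eq:indep}
z=(z_1,\dots,z_L)\text{ is standard Gaussian and independent of }\Pi,
\end{equation}
and that $f$ has law $\Nor(S')$ given $\mathcal{G}_L$. Bessel's inequality gives $\sum_{s\le t}\hat w_s\hat w_s^\top\preceq K$, so each $\hat w_t$ is a probe at the current belief. This proves (a). By \eqref{eq:indep}, identity \eqref{eq:plan} holds for the emulated outcomes, and $\Prob(\hat x=x\mid\mathcal{G}_{t-1})=p_t(x)$.

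\emph{Proof of (b).} By \eqref{eq:indep}, $\E|\Pi_L|=M\sum_x\E\max_tp_t(x)$. The sequence $p_t(x)$ is a martingale in $[0,1]$ with deterministic initial value $p_1(x)$. Doob's maximal inequality gives
\[
\E\max_tp_t(x)\le\int_0^1\min\{1,p_1(x)/u\}\,du=p_1(x)+p_1(x)\log\frac1{p_1(x)} .
\]
The sum over $x$ is at most $1+H$.

\emph{Proof of (c).} Put $h_t=w_t-\hat w_t$. By \eqref{eq:geom}, $h_t(x)=\ip{\psi^L_x-\varphi_x}{e_t}$. Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\sum_th_t(x)^2\le\|\psi^L_x-\varphi_x\|^2=\sum_tb_t(x)^2\qquad\text{for every }x.
\end{equation}
Each $h_t$ is bounded and $\mathcal{G}_{t-1}$-measurable. So for fixed $x$ and $s>0$, the variable
\[
W_x=\exp\Big(s\sum_tz_th_t(x)-\frac{s^2}2\sum_th_t(x)^2\Big)
\]
has mean one. By Jensen's inequality, $\E\log W_{\hat x}\le\log\E\sum_xW_x=H$. Now $V_0(S')\ge\mu(\hat x)+\sum_tz_t\hat w_t(\hat x)$. Using \eqref{eq:plan} and \eqref{eq:bessel} and optimizing over $s$, we obtain
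\begin{equation}\label{eq:selection}
V_L(S)-\E V_0(S')\le\E\sum_tz_th_t(\hat x)\le\Big(2H\sum_t\E b_t(\hat x)^2\Big)^{1/2}.
\end{equation}

It remains to bound $\E b_t(\hat x)^2=\E\sum_xp_t(x)b_t(x)^2$ for a fixed $t$. Let $r=r_t/\rho_t$, or $r=0$ if $\rho_t=0$. Then $\|r\|\le1$ and $b_t(x)=\ip{\varphi_x}{r}$. Let $\nu_x$ count the points $\pi$ with $x_\pi=x$ and $u_\pi\le Mp_t(x)$. Each of them lies in $\Pi_t$, so $r\perp\mathcal{D}_t$ gives $b_t(x_\pi)=-\sigma\ip{\xi_\pi}{r}$. The $\xi_\pi$ are orthonormal, hence $\sum_x\nu_xb_t(x)^2\le\sigma^2$. With $Y$ and $\Lambda$ as in Lemma~\ref{lem:matrix} for $p=p_t$,
\[
\frac M2\sum_xp_t(x)b_t(x)^2=\sum_x\nu_xb_t(x)^2+r^\top Yr\le\sigma^2+\Lambda .
\]
By \eqref{eq:indep}, given $z$ the $\nu_x$ are independent Poisson variables with means $Mp_t(x)$. Lemma~\ref{lem:matrix} therefore gives $\E b_t(\hat x)^2\le2(\sigma^2+\log(M+2))/M$. Substituting in \eqref{eq:selection} proves (c).
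\end{proof}

\subsection{Analysis of one trial}

\begin{lemma}\label{lem:trial}
Let $f\sim\Nor(S)$. The output $x$ of Algorithm~\ref{alg:main} satisfies $\E\gap(x)\le\epsilon/8$. The expected number of evaluations is at most
\[
T_0:=\mathbf 1_{\{J\ge1\}}M_0(1+H)+RDm
=\mathcal{O}\Big(\frac{DH_\epsilon}{\epsilon^2}\Big(\sigma^2\log D+\log\frac D\epsilon\Big)\Big).
\]
\end{lemma}

\begin{proof}
\emph{The stages.} We show by downward induction on $j$ that $f$ has law $\Nor(S_j)$ given $S_j$, and that \eqref{eq:inv} holds. For $j=J$ this follows from Lemma~\ref{lem:V} and $\Delta_J\ge\sqrt{2H}$.

Suppose both claims hold for some $j\ge1$. Then $J\ge1$, so $\Delta_0=\alpha H$. Write $v_L=\E V_L(S_j)$. This sequence is bounded, so $L_j$ exists. Comparing $L_j$ with $L=0$, and using \eqref{eq:inv} and $c_{j-1}=2c_j$,
\[
v_0\le v_{L_j}-c_{j-1}L_j\le v_0+\Delta_j-c_jL_j .
\]
Hence $L_j\le\Delta_j/c_j=3\cdot8^jDH$.

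The inequality $\log u\le u/(2\Gamma)-1+\log(2\Gamma)$ at $u=M_0+2$, together with $\Gamma\ge1$, gives $\sigma^2+\log(M_0+2)\le M_0/\Gamma$. The stage uses fresh noise and fresh coins, so Lemma~\ref{lem:emulate} applies conditionally on $S_j$. The square of the loss in part~(c) is at most
\[
4H\cdot3\cdot8^jDH\cdot\frac{2^j}{\Gamma}=16^{j-1}\alpha^2H^2=\Delta_{j-1}^2 .
\]
For every $L\ge0$ it follows that
\[
\E V_L(S_{j-1})\le v_{L_j+L}\le v_{L_j}+c_{j-1}L\le\E V_0(S_{j-1})+\Delta_{j-1}+c_{j-1}L .
\]
The three inequalities use, in order, Lemma~\ref{lem:V} with Lemma~\ref{lem:emulate}(a), the maximality of $L_j$, and the bound on the loss. Part~(a) also gives the law of $f$ given $S_{j-1}$. This completes the induction.

\emph{The best-response rounds.} Let $\mu^{(i)}$ be the mean of the belief after round $i$, with $\mu^{(0)}$ the mean of $S_0$. That belief is the law of $f$ given $S_0$ and the averages observed in rounds $1,\dots,i$. Hence $\E f(x_i)=\E\max_x\mu^{(i-1)}(x)$. After round $i$, the variance at each point of $\B(x_i)$ is at most $\sigma^2/m$. By (G1),
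\[
\E\max_{y\in\B(x_i)}f(y)\le\E\max_x\mu^{(i)}(x)+\sqrt{\frac{2\sigma^2\log D}m}\le\E\max_x\mu^{(i)}(x)+\frac\alpha3 .
\]
The final belief is reached from $S_0$ by $RD$ probes. Telescoping, and then using Lemma~\ref{lem:V} and \eqref{eq:inv},
\[
\frac1R\sum_{i=1}^R\E\gap(x_i)\le\frac{\E V_{RD}(S_0)-\E V_0(S_0)}R+\frac\alpha3\le\frac{\Delta_0}R+c_0D+\frac\alpha3\le\alpha .
\]

\emph{The cost.} By Lemma~\ref{lem:emulate}(b), stage $j$ uses at most $2^{-j}M_0(1+H)$ evaluations in expectation. The rounds use at most $RDm$. The total is at most $T_0$. Its order follows from \eqref{eq:params}: we have $R=\mathcal{O}(H_\epsilon)$, and $J\ge1$ implies $\alpha H<\sqrt{2H}$ and hence $H=\mathcal{O}(H_\epsilon)$.
\end{proof}

\subsection{From one trial to high probability}
\label{app:boost}

Let $I_\delta=\lceil4\log(2/\delta)\rceil$ and $m'=\lceil128\sigma^2\epsilon^{-2}\log(4DI_\delta/\delta)\rceil$. The full algorithm performs up to $I_\delta$ repetitions of the following two steps.
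\begin{enumerate}
\item Run Algorithm~\ref{alg:main} from the exact posterior given all earlier evaluations and coins. Abandon the repetition if the trial asks for more than $4T_0$ evaluations.
\item If the trial returns $x$, evaluate each point of $\B(x)$ another $m'$ times. Stop and output $x$ if the gap computed from these averages is at most $3\epsilon/4$.
\end{enumerate}
If no repetition stops, the algorithm outputs an arbitrary point.

Call a test \emph{accurate} if all of its averages are within $\epsilon/8$ of the true values. Given $f$ and the past, a test is inaccurate with probability at most $2De^{-m'\epsilon^2/(128\sigma^2)}\le\delta/(2I_\delta)\le1/4$. An accurate test accepts if $\gap(x)\le\epsilon/2$ and rejects if $\gap(x)>\epsilon$.

Condition on everything observed before a repetition. The posterior is a belief, so Lemma~\ref{lem:trial} applies. By Markov's inequality, the untruncated trial exceeds $4T_0$ evaluations with probability at most $1/4$, and returns a point of gap above $\epsilon/2$ with probability at most $1/4$. The repetition therefore stops with conditional probability at least $1/4$.

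Thus no repetition stops with probability at most $(3/4)^{I_\delta}\le\delta/2$, and some test is inaccurate with probability at most $\delta/2$. Outside these two events the output has gap at most $\epsilon$. The number of evaluations never exceeds $I_\delta(4T_0+Dm')$, which is bounded by \eqref{eq:upper}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Notation introduced here is independent of Section~\ref{sec:algorithm} and Appendix~\ref{app:upper}. We embed in $\X$ a tree with about $nd$ children per node and depth about $n/\lambda$. Set
\[
b=\lfloor n/2\rfloor(d-1),\qquad\ell=\lceil\log_2(b+1)\rceil,\qquad h=\Big\lfloor\frac n{3(\ell+3)}\Big\rfloor,
\]
\[
\theta=\sqrt{2\log(b/\lambda^2)},\qquad\kappa=\lambda^{-1/2},\qquad\tau_0=\frac1{10\lambda^2},\qquad\eta=\frac{5\epsilon n}{\kappa h}.
\]
By taking $C$ large, we may assume that $\lambda$, $h$ and $b/\lambda^2$ exceed any given absolute constant. Then $nd/5\le b\le e^\lambda$, $h=\Theta(n/\lambda)$, $\eta^2=\Theta(\epsilon^2\lambda^3)$ and $1\le\theta\le\sqrt{2\lambda}$. In particular $2\kappa\theta\le2\sqrt2<3$.

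\subsection{The prior}

The nodes of the tree are the words $v$ of length $|v|\le h$ over $\{1,\dots,b\}$. Let $P(v)$ be the set of nonempty prefixes of $v$. Every node $u$ other than the root carries an independent variable $z_u\sim\Nor(0,1)$.

Reserve one coordinate as a \emph{switch} and $\lfloor n/2\rfloor$ coordinates as a \emph{selector}. Reserve also $h$ \emph{registers}, each with $\ell$ data bits and one commit bit. This takes at most $n$ coordinates. The selector has exactly $b$ settings with a single nonzero entry, which we number $1,\dots,b$.

The configuration $x(v)$ has switch $1$. For $j\le|v|$, its register $j$ holds the binary expansion of $v_j$ and has commit bit $1$. All other coordinates are zero. The \emph{route} from $x(v)$ to a child $x(va)$ changes one coordinate at a time:
\begin{enumerate}
\item put the selector in setting $a$;
\item write the ones of the binary expansion of $a$ in register $|v|+1$, from left to right;
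\item clear the selector;
\item set the commit bit of that register.
\end{enumerate}
The configurations produced by these moves are \emph{assigned} to $va$, and $x(\text{root})$ is assigned to the root.

No configuration occurs twice. In the interior of a route, the committed registers determine $v$. The selector determines $a$ if it is nonzero, and otherwise register $|v|+1$ does. The position on the route can then be read off. The configurations $x(v)$ are the only assigned ones in which the selector and all uncommitted registers are zero.

For an assigned $x$, let $s(x)$ be one plus the number of moves from $x(\text{root})$ to $x$ along routes. Then $s(x)\le1+h(\ell+3)\le n$. Define
\[
f(x)=\begin{cases}2\epsilon\,s(x)+\eta\sum_{u\in P(v)}(z_u-\theta)&\text{if $x$ is assigned to $v$},\\[2pt]
-2\epsilon\,|\{i:x^i\ne0\}|&\text{if $x$ is unassigned}.\end{cases}
\]
This is a Gaussian process. Its variances are at most $\eta^2h=\mathcal{O}(\epsilon^2n\lambda^2)$, which is at most one for large $C$.

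\begin{lemma}\label{lem:eq}
Every $\epsilon$-approximate equilibrium equals $x(v)$ for a node $v$ such that either
\begin{itemize}
\item[(i)] $|v|<h$ and $z_{va}<\theta$ for all $b$ children $va$, or
\item[(ii)] $|v|=h$ and $\sum_{u\in P(v)}z_u\ge h(\theta-\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
All configurations with switch zero are unassigned. An unassigned configuration with nonzero switch gains $2\epsilon$ by clearing the switch. A nonzero configuration with switch zero gains $2\epsilon$ by clearing any nonzero coordinate. The zero configuration gains $2\epsilon$ by moving to $x(\text{root})$. In the interior of a route, the next move gains $2\epsilon$. Only the configurations $x(v)$ remain.

If $|v|<h$, the first move toward $va$ gains $2\epsilon+\eta(z_{va}-\theta)$, which forces (i). If $|v|=h$, clearing the switch gives a value of at least $-2\epsilon n$. So $2\epsilon n+\eta\sum_{u\in P(v)}(z_u-\theta)\ge-2\epsilon n-\epsilon$. Since $5\epsilon n/\eta=\kappa h$, this implies (ii).
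\end{proof}

\subsection{Both kinds of equilibria are hard to find}

By fixing its coins, we may assume that the algorithm is deterministic. Let it make at most $T$ evaluations, and put $Q=T\eta^2/(\sigma^2\tau_0)$. We have $\sigma^2\tau_0hb/(\eta^2\lambda^2)=\Theta(\sigma^2n^2d/(\epsilon^2\lambda^8))$. So for small enough $c$, the budget in the theorem implies
\begin{equation}\label{eq:Q}
Q\le\frac{hb}{e^6\lambda^2}.
\end{equation}

\paragraph{Opening nodes}
The \emph{load} $\tau_u$ of a non-root node $u$ is $\eta^2/\sigma^2$ times the number of evaluations made so far at configurations assigned to $u$ or its descendants. Write $\bar\tau_u$ for the final load. Each evaluation contributes to at most $h$ loads, so $\sum_u\bar\tau_u\le hQ\tau_0$.

For the analysis we enlarge the history by \emph{opening} nodes, which means revealing $z_u$. The root is open from the start. Just before an evaluation, we open every closed node whose load it would raise above $\tau_0$, one at a time and ancestors first. If the algorithm outputs some $x(v)$, we then open the closed nodes of $P(v)$ in order, followed by the closed children of $v$, if any.

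A node opened before the output has final load above $\tau_0$. The total number of open nodes is therefore at most $1+hQ+h+b\le4e^{3\lambda}$.

Each evaluation or opening is a Gaussian linear observation of $(z_u)$ chosen on the basis of the past, so the posterior stays Gaussian. Let $m_u$ and $1-A_u$ be the current posterior mean and variance of $z_u$. The posterior precision matrix of the closed variables has diagonal entries $1+\tau_u$. Hence, while $u$ is closed,
\begin{equation}\label{eq:var}
1-A_u\ge\frac1{1+\tau_u},\qquad\text{so that}\qquad 0\le A_u\le\tau_u\le\tau_0 .
\end{equation}
The increments of $A_u$ are predictable. Given the past, each increment of $m_u$ is centered Gaussian, with variance equal to the increment of $A_u$.

\paragraph{Closed nodes have small means}
Let $\mathcal{E}$ be the event that $|m_u|\le\kappa$ for every $u$, at all times when $u$ is closed. Fix $u$. Stop when $|m_u|$ first exceeds $\kappa$, or just before $u$ is opened, or at the end, whichever comes first. This is a bounded stopping time, because openings are decided by the past.

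Let $\beta=\kappa/\tau_0$, so that $\beta\kappa=\beta^2\tau_0=10\lambda$. The process $\cosh(\beta m_u)e^{-\beta^2A_u/2}$ is a martingale starting at one. At the stopping time, by \eqref{eq:var},
\[
\E\big[(\cosh(\beta m_u)-1)e^{-\beta^2A_u/2}\big]=\E\big[1-e^{-\beta^2A_u/2}\big]\le5\lambda\,\frac{\E\bar\tau_u}{\tau_0}.
\]
The integrand on the left is nonnegative. When $|m_u|>\kappa$, it is at least $(\cosh(10\lambda)-1)e^{-5\lambda}\ge e^{5\lambda}/4$. Summing over $u$ gives
\begin{equation}\label{eq:E}
\Prob(\mathcal{E}^c)\le20\lambda e^{-5\lambda}hQ\le20\lambda e^{-2\lambda}.
\end{equation}

\paragraph{Outputs of type (i)}
Suppose $u$ is about to be opened and $|m_u|\le\kappa$. By \eqref{eq:var}, the conditional probability that $z_u\ge\theta$ is at least $q=\Prob(\Nor(0,1)\ge t)$, where $t=(\theta+\kappa)\sqrt{1+\tau_0}$. For large $\lambda$ we have $1\le t^2\le\theta^2+4$. Therefore
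\[
q\ge\frac{e^{-t^2/2}}{2\sqrt{2\pi}\,t}\ge\frac{c_1\lambda^{3/2}}b
\]
for an absolute constant $c_1>0$.

Fix $i$ and consider the $i$-th node to become open. Its children can only be opened after it. By successive conditioning, the probability that all $b$ of them are opened, each with $|m_u|\le\kappa$ beforehand and with $z_u<\theta$, is at most $(1-q)^b$. A union bound over $i$ gives
\begin{equation}\label{eq:i}
\Prob(\mathcal{E}\text{ and the output has type (i)})\le4\exp\big(3\lambda-c_1\lambda^{3/2}\big).
\end{equation}

\paragraph{Outputs of type (ii)}
Give an open node of depth $j$ the \emph{address} $(k_1,\dots,k_j)$, where its prefix of length $i$ was the $k_i$-th child of its parent to be opened. Suppose the output is $x(v)$ with $|v|=h$, and $v$ has address $(k_1,\dots,k_h)$. The nodes of $P(v)$ have $\sum_i(k_i-1)$ siblings that were opened earlier than they were. These siblings were opened before the output, so each has final load above $\tau_0$. Their subtrees are disjoint, so their loads sum to at most $Q\tau_0$. Hence $\sum_i(k_i-1)\le Q$. By \eqref{eq:Q}, the number of addresses with this property is
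\[
\binom{\lfloor Q\rfloor+h}h\le\big(e(Q/h+1)\big)^h\le\Big(\frac b{e^4\lambda^2}\Big)^h .
\]

Fix one such address, and put $\theta'=\theta-2\kappa>0$. Let $m_u^-$ be the posterior mean of $z_u$ just before $u$ is opened. Consider the product of
\[
\exp\big(\theta'(z_u-m_u^-)-\theta'^2/2\big)
\]
over the non-root open nodes $u$ whose address is a prefix of the fixed one. The address of a node is known just before it is opened, and its conditional variance is at most one. So this product is a nonnegative supermartingale starting at one.

If $\mathcal{E}$ holds and the output has type (ii) and the fixed address, then $\sum_{u\in P(v)}(z_u-m_u^-)\ge h\theta'$, and the product ends at $e^{h\theta'^2/2}$ or higher. By Markov's inequality this has probability at most
\[
e^{-h\theta'^2/2}\le\big(e^{-\theta^2/2+2\kappa\theta}\big)^h\le(e^3\lambda^2/b)^h .
\]
A union bound over addresses gives
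\begin{equation}\label{eq:ii}
\Prob(\mathcal{E}\text{ and the output has type (ii)})\le e^{-h}.
\end{equation}

By Lemma~\ref{lem:eq}, the success probability is at most the sum of the bounds \eqref{eq:E}, \eqref{eq:i} and \eqref{eq:ii}. This sum is at most $1/10$ when $C$ is large enough. \hfill$\square$

\end{document}
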